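# Approximating the Permanent with a Logarithmic Annealing Schedule: Quantum Time Õ(n² + n/ε) and Classical Time Õ(n²/ε²)

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an annealing schedule for the permanent that consists of logarithmically many segments. It is found by a classical randomized algorithm in time $\tilde O(n^2)$, which is nearly linear in the size of the matrix. The schedule reduces the permanent to polylogarithmically many expectations, and for each of them the variance times the cost of a sample is $\tilde O(n^2)$. A quantum computer takes the square root of both factors. It therefore approximates the permanent of a 0/1 matrix within $1\pm\epsilon$ in total time $\tilde O(n^2+n\epsilon^{-1})$, which is nearly linear for all $\epsilon\ge1/n$. Classically the schedule gives time $\tilde O(n^2\epsilon^{-2})$. The best earlier bound was $\tilde O(n^3\epsilon^{-2})$. Both algorithms extend to non-negative matrices.

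## 1 Introduction

An annealing algorithm joins the quantity to be counted to a trivial one by a path of partition functions, and measures the change along the path by sampling. Its cost has two parts. It must find a path on which sampling is efficient, and it must draw enough samples to reach the required accuracy. We reduce both parts for the permanent

$$\mathrm{per}(A)=\sum_{\sigma\in S_n}\prod_{i=1}^n a_{i,\sigma(i)},$$

which for a 0/1 matrix counts the perfect matchings of a bipartite graph.

Jerrum, Sinclair and Vigoda [16] gave the first polynomial-time approximation scheme. Bezáková, Štefankovič, Vazirani and Vigoda [2] shortened its schedule to $O(n\log^2n)$ temperatures and obtained time $O(n^7\log^4n+n^6\epsilon^{-2}\log^5n)$. In 2026 Chen, Vigoda and Yang [8] lowered the exponent to 6, and Chen, Guo, Vigoda and Yang [7] reached $O(n^3\epsilon^{-2}\log^6(n/\epsilon))$. These algorithms all anneal the activity of the non-edges through at least $n$ temperatures.

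We anneal the weights of unmatched vertices instead, with a separate weight for each vertex. Our first result, Theorem 4, is a schedule of this kind with $O(\log(n/\epsilon))$ straight segments. It leads to the following bounds, where $\tilde O$ hides a fixed power of $\log(n/\epsilon)$.

**Theorem 1.** *Let $A$ be an $n\times n$ 0/1 matrix and let $0<\epsilon\le1/2$. With probability at least $3/4$, $\mathrm{per}(A)$ can be approximated within a factor $1\pm\epsilon$*

1. *by a quantum algorithm in time $\tilde O(n^2+n\epsilon^{-1})$, of which only $\tilde O(n\epsilon^{-1})$ is quantum computation;*
2. *by a classical randomized algorithm in time $\tilde O(n^2\epsilon^{-2})$.*

*For a non-negative matrix, both bounds hold after a rescaling that takes time $\tilde O(n^2\log^2W)$. Here $W=2+\ln(a_{\max}/a_{\min})$, and $a_{\max},a_{\min}$ are the largest and smallest positive entries.*

Classical time counts operations on real numbers, including $\exp$, $\ln$, rounding and uniform random draws. Quantum time counts elementary gates and random access gates, as in [1]. Every classical algorithm needs time $\Omega(n^2)$. Moreover, a smaller power of $n$ in either $\epsilon$-term would also give a smaller power of $1/\epsilon$ (Section 9).

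The closest earlier work is [7]. Its sampler already combines a rescaling of the matrix with a continuous-time chain whose spectral gap is at least 1, by a Bochner identity in the style of [3]. It also estimates hole probabilities from occupation times. Miao and Yin [19] count all matchings of a graph at a fixed activity in time $\tilde O(n^2\epsilon^{-2})$, and we follow them in deriving fast mixing from a super-Poincaré inequality. The coupling in Section 4.2 comes from [6, 8].

Our main new step is the method for finding the vertex weights. It is an online Newton method [12] with gradient hints [21], whose output steers the iterate as in [10]. We bound its regret with the entropy potential of the cut-matching game [17]. The quantum subroutines are standard [5, 18, 24, 25], and have been applied to other partition functions in [9, 20]. We know of no earlier quantum algorithm for the permanent that improves on [7].

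Section 2 describes the schedule, and Section 3 gives the algorithm that finds it. Section 4 analyzes the Markov chain. Section 5 contains two lemmas, which Section 6 uses to analyze the algorithm. Section 7 proves Theorem 1 for 0/1 matrices, and Section 8 treats non-negative matrices.

## 2 A Schedule of Logarithmic Length

### 2.1 Preliminaries

Let $L=\ln(n/\epsilon)+L_0$, where $L_0$ is a large absolute constant. A quantity is *negligible* if it is at most $e^{-bL}$, where the constant $b$ can be made as large as we wish at the price of constant factors in the running time. Our algorithms perform $e^{O(L)}$ operations, so negligible errors can be added up over an execution. We turn bounds on expected time into worst-case bounds by stopping at a large constant multiple of the bound.

Let $G=(V_1,V_2,E)$ be the bipartite graph of the positive entries of $A$, with rows $V_1$, columns $V_2$ and $V=V_1\cup V_2$. We test for a perfect matching in time $\tilde O(n^2)$ by [4], and output 0 if there is none. Until Section 8 we assume that

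$$e^{-3nL}\le a_e\le1\ \text{ for all } e\in E,\qquad\text{and some perfect matching has all entries at least }\exp(-1).\tag{1}$$

This holds for every 0/1 matrix with positive permanent.

The *holes* of a matching $M$ are its unmatched vertices, and $S=S(M)$ is the set of holes. A *field* is a vector $\theta\in\mathbb R^V$. Write $\theta(S)=\sum_{v\in S}\theta_v$ and define

$$Z(\theta)=\sum_M e^{\theta(S(M))}\prod_{e\in M}a_e,\qquad F(\theta)=\ln\frac{Z(\theta)}{\mathrm{per}(A)}\ge0,$$

where $M$ ranges over all matchings. Let $\mu=\mu_\theta$ be the corresponding distribution, and let $h_v=\mu(v\in S)$. A sample from $\mu$ is a perfect matching with probability $e^{-F(\theta)}$.

The *activity* of an edge $xy$ is $\lambda_{xy}=a_{xy}e^{-\theta_x-\theta_y}$, so that $\mu(M)$ is proportional to $\lambda(M)=\prod_{e\in M}\lambda_e$. The *load* of $v$ is $\sum_u\lambda_{uv}$. Let $\Xi(U)$ be the sum of $\lambda(M)$ over the matchings of $G-U$, and let $\Xi=\Xi(\emptyset)$.

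We will use auxiliary weighted graphs on $V$. For $f\in\mathbb R^V$, let $\Delta_{uv}f$ be $f_u+f_v$ if $u,v$ are on opposite sides, and $f_u-f_v$ otherwise. For a graph $\Gamma$ with weights $\gamma_e\ge0$, put

$$\Gamma[f]=\sum_e\gamma_e(\Delta_ef)^2,\qquad |f|_\Gamma=\sum_e\gamma_e|\Delta_ef|.$$

We also write $\Gamma$ for the matrix of the form $\Gamma[\cdot]$. Changing signs on $V_2$ turns this matrix into a graph Laplacian. Degrees in such graphs are weighted.

Let $M,M'$ be independent samples from $\mu$. The *covariance graph* $C=C_\theta$ gives the pair $uv$ the weight

$$c_{uv}=\tfrac12\Pr[u\text{ and }v\text{ are the two ends of a path component of }M\oplus M'].$$

The next two lemmas are proved in Section 2.3.

**Lemma 2.** *The following hold for all $\theta,\psi\in\mathbb R^V$ and $v\in V$.*

1. *$F$ has gradient $h$ and Hessian $C$. The degree of $v$ in $C$ is $h_v(1-h_v)$.*
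2. *$|\ln h_v(\theta+\psi)-\ln h_v(\theta)|\le2\|\psi\|_\infty$. If $\psi_v=\|\psi\|_\infty$, then $h_v(\theta+\psi)\ge h_v(\theta)$.*
3. *$\mathbf E_\mu|S|\le2F(\theta)$.*
4. *$\sum_u\lambda_{uv}h_uh_v\le1$ and $h_v\ge1/(1+\sum_u\lambda_{uv})$.*

**Lemma 3.** *Let $g(s)=F(\theta+s\psi)$ with $\|\psi\|_\infty\le1$. The Taylor series of $g'$ at any real $s$ converges to $g'$ within distance $2/3$, and for $j\geq1$ its $j$-th coefficient is at most $j(3/2)^{j-1}g''(s)$ in absolute value. If $\|\psi\|_\infty\le1/10$, then*

$$\tfrac14C[\psi]\le F(\theta+\psi)-F(\theta)-\langle h,\psi\rangle\le C[\psi].\tag{2}$$

### 2.2 Intuition and Statement of the Schedule

Suppose that every vertex is a hole with probability about $k/n$. By Lemma 2, the loads are at most about $\Lambda=(n/k)^2$. The chain of Section 3.1 then produces a sample in about $n+k\Lambda\approx n^2/k$ transitions. The derivative of $F$ in a direction $1_U$ is the mean of $|S\cap U|$, whose variance is $O(k)$. So samples become more expensive as holes become rare, but fewer samples are needed, and the two effects cancel.

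The following theorem gives a short path along which this balance holds. Fix $\rho=1/100$.

**Theorem 4.** *There is a classical algorithm with running time $\tilde O(n^2)$ that, with probability at least $0.9$, outputs fields $\vartheta_0,\dots,\vartheta_\ell$ with $\ell=O(L)$, and numbers $k_j\ge L$ and $\Lambda_j$, with the following properties.*

1. *For each $j<\ell$ there is a set $U_j\subseteq V$ with $\vartheta_{j+1}=\vartheta_j+\rho1_{U_j}$.*
2. *$F(\vartheta_0)\le1$, and all activities at $\vartheta_\ell$ are negligible.*
3. *On the segment from $\vartheta_j$ to $\vartheta_{j+1}$, all loads are at most $\Lambda_j$ and $\mathbf E|S|=O(k_j)$. Moreover,*
$$k_j(n+k_j\Lambda_j)=\tilde O(n^2).\tag{3}$$

### 2.3 Proof of Lemmas 2 and 3

Condition on the multiset union of $M$ and $M'$. Exchanging the two matchings along a path component of $M\oplus M'$ preserves $\lambda(M)\lambda(M')$. Hence

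$$\psi(S(M))-\psi(S(M'))=\sum_{\text{paths}}\pm\Delta_{uv}\psi,\tag{4}$$

where $u,v$ are the ends of the path, and the signs are independent and uniform.

*Proof of Lemma 2.* The gradient and Hessian of $F$ are the mean and covariance of $1_S$. Squaring (4) gives $\mathrm{Var}\,\psi(S)=C[\psi]$. This proves part 1, since the degrees are the diagonal entries.

The derivative of $h_v$ in direction $\psi$ is therefore $\sum_uc_{uv}(\psi_v\pm\psi_u)$, which gives part 2. Since $F\ge0$ everywhere,

$$F(\theta)\ge\int_0^\infty\sum_vh_v(\theta-s\mathbf 1)\,ds\ge\tfrac12\sum_vh_v(\theta),$$

which is part 3.

By part 1, holes on opposite sides are positively correlated. So $\mu(uv\in M)=\lambda_{uv}\,\mu(u,v\in S)$ lies between $\lambda_{uv}h_uh_v$ and $\lambda_{uv}h_v$. These probabilities sum over $u$ to $1-h_v$, and part 4 follows. □

*Proof of Lemma 3.* Applying (4) at $\theta+s\psi$ gives

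$$|Z(\theta+(s+it)\psi)|^2=Z(\theta+s\psi)^2\;\mathbf E\prod_{\text{paths}}\cos(t\Delta_{uv}\psi).$$

For $0\le t<\pi/4$ this is positive and non-increasing in $t$. Thus $g$ is analytic in the strip $|t|<\pi/4$, and $\mathrm{Im}\,g'=-\partial_t\,\mathrm{Re}\,g\ge0$ in its upper half.

We now use the classical coefficient estimate for typically real functions. The Taylor coefficients $b_j$ of $g'$ at $s$ are real, so

$$b_j(2/3)^j=\frac2\pi\int_0^\pi\mathrm{Im}\,g'\big(s+\tfrac23e^{i\phi}\big)\sin(j\phi)\,d\phi .$$

The first claim follows from $|\sin j\phi|\le j\sin\phi$ and $b_1=g''(s)$.

After rescaling $\psi$, the case $j=2$ says that $|g'''|\le6\|\psi\|_\infty g''$. If $\|\psi\|_\infty\le1/10$, then $g''$ stays within a factor 2 of $g''(0)=C[\psi]$ on $[0,1]$. This gives (2). □

## 3 Permanent Algorithm

The schedule is found in two passes. The first pass cools, along a long and irregular path, until perfect matchings have constant probability. The second pass reheats along a short path, which becomes the schedule.

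### 3.1 Markov Chain Definition

We use the moves of Jerrum and Sinclair [15] in continuous time. In the *row chain*, each row $x$ does the following.

1. For each column $y$ that is a hole, at rate $\lambda_{xy}$ it leaves its current partner, if any, and takes $y$.
2. If it is matched, it becomes a hole at rate 1.

The column chain is symmetric, and $MC$ runs both at once. All three chains are reversible with respect to $\mu$. The following theorems assume that the activities are at most $e^{O(L)}$, which will always be the case. They are proved in Section 4.

**Theorem 5.** *The row chain has spectral gap at least 1. From any initial matching, $MC$ is within negligible variation distance of $\mu$ after time $O(L^2)$.*

**Theorem 6.** *Start $MC$ from $\mu$. Except with negligible probability, each vertex $v$ is a hole for total time $O(L^2h_v)$ during $[0,1]$.*

### 3.2 Estimating Hole Probabilities

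To simulate $MC$ we keep *tables* of bounds $\bar\lambda_e$ satisfying

$$\lambda_e\le\bar\lambda_e\le10\lambda_e+1/n.\tag{5}$$

They are stored in a tree of partial sums at each vertex, with one more tree over the current holes. Moves are proposed at rates $\bar\lambda_e$ and accepted with probability $\lambda_e/\bar\lambda_e$. If the loads are at most $\Lambda$, then a unit of time in stationarity has expected cost

$$\tilde O(n+\Lambda\,\mathbf E_\mu|S|).\tag{6}$$

The same bound holds if the chain starts from $\mu_{\theta'}$ with $\|\theta'-\theta\|_\infty\le\rho$. Indeed, by (2) and Lemma 2 the initial relative entropy with respect to $\mu$ is $O(\mathbf E_\mu|S|)$, and it does not increase. At any later time the law $\nu$ of the chain satisfies

$$\mathbf E_\nu|S|\le\mathrm{KL}(\nu\|\mu)+\ln\mathbf E_\mu e^{|S|},$$

and the last term equals $F(\theta+\mathbf 1)-F(\theta)\le e^2\,\mathbf E_\mu|S|$.

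We let the chain mix, unobserved, before each use and before each change of field. By Theorem 5 we may then treat its state at those moments as an exact sample, independent of all earlier observations.

A *survey* consists of $O(L^3)$ independent stationary runs of unit length. It returns, for every $v$, the fraction $\hat h_v$ of the time during which $v$ was a hole. This estimate is unbiased. By Theorem 6 and the Chernoff bound, except with negligible probability,

$$0.9h_v\le\hat h_v\le1.1h_v\qquad\text{for all }v.\tag{7}$$

Two independent surveys $\hat h,\hat h'$ also give an unbiased estimate $\hat C$ of $C$. Replay them side by side, and let $\hat c_{uv}$ be half the fraction of the time during which $u,v$ are the ends of a path of $M\oplus M'$. We store the paths and cycles in balanced trees that support splitting, joining and reversal, so the replay costs $\tilde O(1)$ per transition. The degree of $v$ in $\hat C$ is at most $(\hat h_v+\hat h'_v)/2\le1.1h_v$.

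### 3.3 Cooling

The cooling algorithm has a target hole probability $\delta$, which it halves repeatedly. For each $\delta$ it approximately minimizes the convex function

$$\Psi(\theta)=F(\theta)-\delta\sum_v\theta_v+\delta nL .$$

Let $r=10^{-4}$, $\beta=3/r$ and $\kappa=3\beta^2$. Let $J$ and $c_0$ be large constants, chosen in Section 6.2. The parameters for a given $\delta$ are

$$k=\delta n,\quad K=c_0kL^4,\quad R=K+4L,\quad T=\lfloor R/\rho\rfloor,\quad \tau=r/R .$$

The *slack* of an edge is $s_e=14L-\ln\lambda_e$. Let $\Omega$ be the graph with weight $\delta/(ns_e)$ on each $e\in E$. We get an unbiased estimate $\hat\Omega$ by choosing a uniformly random bijection from $V_1$ to $V_2$, and giving weight $\delta/s_e$ to those of its pairs that lie in $E$. This graph is used to penalize steps that would force many updates of the tables.

Write $\mathrm{clip}_a$ for coordinatewise truncation to $[-a,a]$.

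**Cooling algorithm.**

> Set $\theta=2L\cdot\mathbf 1$ and $\delta=1/2$.
> While $K>1$, run $J$ phases and then halve $\delta$.
> Output $\theta$.

A *phase* sets $\theta_0=\theta$, $z=0$ and $H=\kappa\delta I$. It then performs a number of rounds chosen uniformly from $\{0,\dots,T-1\}$.

**One round.**

> 1. Take a survey. Let $V^+$ be the set of vertices with estimate above $2\delta$, and $V^-$ the set with estimate below $\delta/2$. Let $\Pi$ be the projection that sets the coordinates in $V^+$ to zero.
> 2. Take a new survey $\hat h''$. Set
> $$\xi'=\Pi(\hat h''-\delta\mathbf 1),\qquad w=z-H^{-1}\xi',$$
> $$\psi=\mathrm{clip}_{2r}(w)-\tau(\theta-\theta_0),\qquad o=w-\mathrm{clip}_r(w).$$
> 3. Take two new surveys, giving $\hat h,\hat h'$ and $\hat C$, and draw $\hat\Omega$. Let $\hat C_0$ be $\hat C$ without the edges that meet $V^+$, and let $\Gamma=\hat C_0+\hat\Omega$. Define the convex function
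> $$\mathcal C(\chi)=\langle\Pi(\hat h-\delta\mathbf 1),\chi\rangle+2\hat C_0[\chi]+\sum_e\hat\omega_e\big(\tfrac12|\Delta_e\chi|-\Delta_e\chi\big),$$
> where $\hat\omega_e$ are the weights of $\hat\Omega$. Let $q$ be a subgradient of $\mathcal C$ at $\psi$, and let $\xi=q+\beta\delta o$.
> 4. Replace $z$ by $z-H^{-1}\xi$. Then replace $H$ by $H+\Gamma/4$, sparsified as in Section 6.3.
> 5. Replace $\theta$ by $\theta+\zeta$, where $\zeta$ equals $-\rho$ on $V^+$, equals $\rho$ on $V^-$, and agrees with $\psi$ elsewhere.

Here $\psi$ is the step proposed by the online Newton method, and step 5 overrides it where the hole probability is far from $\delta$. For a given $\delta$ there are about $k$ rounds, each of cost about $n^2/k$. Section 6 proves the following.

**Theorem 7.** *With probability at least $0.95$, the cooling algorithm finishes in time $\tilde O(n^2)$ and outputs a field with $F\le1$ whose loads are at most $\Lambda_0$. Here $\Lambda_0=16/\delta^2=\tilde O(n^2)$, for the final value of $\delta$.*

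### 3.4 Reheating: Proof of Theorem 4

Let $\vartheta_0$ be the output of the cooling algorithm. Put $\Lambda_j=\Lambda_0e^{-\rho j/2}$, and choose $\ell=O(L)$ so that $\Lambda_\ell$ is negligible. Given $\vartheta_j$, rebuild the tables, take a survey $\hat h$, and set

$$U_j=\{v:\hat h_v<2/\sqrt{\Lambda_j}\},\qquad\vartheta_{j+1}=\vartheta_j+\rho1_{U_j}.$$

We show by induction that the loads at $\vartheta_j$ are at most $\Lambda_j$. By (7) and Lemma 2(4), the edges with both ends outside $U_j$ contribute at most $(1.1)^2\Lambda_j/4\le\Lambda_j/3$ to any load. Every other activity is multiplied by at most $e^{-\rho}$. The new loads are therefore at most

$$e^{-\rho}\Lambda_j+(1-e^{-\rho})\Lambda_j/3\le\Lambda_{j+1}.$$

Along the segment, Lemma 2(2) gives $h_v=O(1/\sqrt{\Lambda_j})$ for $v\in U_j$. Hence $F$ increases by $O(n/\sqrt{\Lambda_j})$. Summing a geometric series, we get $F\le1+O(n/\sqrt{\Lambda_j})$ on the $j$-th segment.

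By Lemma 2(3) we may take $k_j=L+\min\{n,n/\sqrt{\Lambda_j}\}$. Then $k_j^2\Lambda_j\le2L^2\Lambda_0+2n^2$, which gives (3). By (6), each of the $\ell$ steps has expected cost $\tilde O(n^2)$. □

## 4 Analysis of the Markov Chain

In this section $\mathcal L$ is the generator of the row chain, and $\mathcal E(f)=-\langle f,\mathcal Lf\rangle$ is its Dirichlet form. The Dirichlet form of $MC$ is at least $\mathcal E$. Norms and inner products are taken with respect to the stationary distribution, and $\|\cdot\|$ is the $L^2$ norm.

### 4.1 Mixing: Proof of Theorem 5

Give each row a private column of activity 1, which it occupies when it is a hole. A move $(x,y)$ now sends row $x$ to a free column $y$ at rate $\lambda_{xy}$. Let $\partial_{xy}f$ be the resulting change in $f$.

A *direction* $d$ consists of a row $x$ and two columns $y,z$ adjacent to it. Let $G_d=G-\{x,y,z\}$, and let $\Xi_d,\mathcal L_d,\mathcal E_d$ refer to this graph. For a matching $N$ of $G_d$, put $f_d(N)=f(N+xy)-f(N+xz)$. With $p_d=\lambda_{xy}\lambda_{xz}\Xi_d/\Xi$ we have

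$$\mathcal E(f)=\sum_dp_d\|f_d\|^2 .$$

**Lemma 8.** $\|\mathcal Lf\|^2\ge\sum_dp_d\big(\|f_d\|^2+\mathcal E_d(f_d)\big)$.

*Proof.* Expand $(\mathcal Lf)^2$ over ordered pairs of available moves $(x,y),(x',y')$.

Pairs with $x\ne x'$ and $y\ne y'$ commute, and span a square of four states. The weight $\mu(M)\lambda_{xy}\lambda_{x'y'}$ is the same at all four corners. The four products of differences add up to $(f_{00}-f_{01}-f_{10}+f_{11})^2$, where $f_{ij}$ are the values at the corners. So these pairs contribute exactly $\sum_dp_d\mathcal E_d(f_d)$.

The pairs with $y=y'$, for a fixed column $y\in V_2$, contribute $(\sum_x\lambda_{xy}\partial_{xy}f)^2\ge0$.

There remain the pairs with $x=x'$, other than those with $y=y'\in V_2$. Fix $x$ and the positions of all other rows. Let $Y$ be the set of columns then open to $x$, including its private one. Write $\lambda_y=\lambda_{xy}$, and let $f_y$ be the value of $f$ when $x$ is at $y$. Up to a common factor, the contribution is

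$$\sum_{z\in Y}\lambda_z\Big[\Big(\sum_{y\in Y}\lambda_y(f_y-f_z)\Big)^2-\sum_{y\in Y\cap V_2}\lambda_y^2(f_y-f_z)^2\Big]
=\sum_{\{y,z\}\subseteq Y}\lambda_y\lambda_z(f_y-f_z)^2\sum_{u\in Y\setminus(\{y,z\}\cap V_2)}\lambda_u .$$

The last sum includes the private column, so it is at least 1. These pairs therefore contribute at least $\mathcal E(f)$ in total. □

Given $f$, solve $-\mathcal Lg=f-\mathbf Ef$. Then $\mathrm{Var}f=\sum_dp_d\langle f_d,g_d\rangle$, and Lemma 8 gives $\sum_dp_d\langle g_d,(I-\mathcal L_d)g_d\rangle\le\mathrm{Var}f$. By Cauchy–Schwarz,

$$\mathrm{Var}f\le\sum_dp_d\langle f_d,(I-\mathcal L_d)^{-1}f_d\rangle\le\mathcal E(f).\tag{8}$$

This proves the bound on the gap.

For the mixing time, assume first that all activities are also at least $e^{-O(L)}$. We claim that for some $D=e^{O(L)}$, in $G$ and in all its induced subgraphs,

$$j\|f\|^2\le\mathcal E(f)+D^j\|f\|_1^2\qquad(0\le j\le n).\tag{9}$$

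The case $j=0$ is trivial. Assume (9) for $j$, and let $u=(I-\mathcal L_d)^{-1}f_d$. Since $\|u\|_1\le\|f_d\|_1$,

$$\langle u,f_d\rangle=\|u\|^2+\mathcal E_d(u)\ge(j+1)\|u\|^2-D^j\|f_d\|_1^2 .$$

Subtract this from the inequality $2\langle u,f_d\rangle\le(j+1)\|u\|^2+\|f_d\|^2/(j+1)$, and substitute in (8). The result is

$$\|f\|^2\le\|f\|_1^2+\frac{\mathcal E(f)}{j+1}+D^j\sum_dp_d\|f_d\|_1^2 .$$

We have $\|f_d\|_1\le(\Xi/\Xi_d)(\lambda_{xy}^{-1}+\lambda_{xz}^{-1})\|f\|_1$, and $\Xi/\Xi_d=e^{O(L)}$ by at most three applications of the second bound in Lemma 2(4). So the last sum is at most $e^{O(L)}\|f\|_1^2$. This proves (9) for $j+1$, if $D$ is large enough.

Enlarge $D$ so that $\mu(M)\ge D^{-n}$ for every $M$. Let $\phi(t)$ be the squared norm of the density of $MC$ at time $t$, so that $\phi(0)\le D^n$. While $\phi\ge D^j$, inequality (9) gives $\phi'\le-2(j-1)\phi$. Hence $\phi$ falls to $D^2$ within time $\sum_{j=2}^n\ln D/(2j-2)=O(L^2)$. By the gap bound, a further time $O(L)$ makes the distance from $\mu$ negligible.

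Finally, allow edges of negligible activity. Except with negligible probability, no such edge is added during time $O(L^2)$, those present initially are gone after time $O(L)$, and a sample from $\mu$ contains none. So after time $O(L)$ we can couple $MC$ with the chain on the graph without these edges, to which the argument above applies. □

### 4.2 Occupation Times: Proof of Theorem 6

We first show that alternating paths are short when measured by $h(P)=\sum_{v\in P}h_v$.

**Lemma 9.** *For independent $M,M'\sim\mu$, we have $\mathbf E\sum_Pe^{3h(P)/8}\le4n$, where $P$ ranges over the path components of $M\oplus M'$.*

*Proof.* A given path $P$ is a component with probability $2\lambda(P)\Xi(P)^2/\Xi^2$, where $\lambda(P)$ is the product of its activities.

Mark each hole of a sample from $\mu$ with probability $1/2$, and let $X$ be the marked set. Let $\Xi'$ be defined like $\Xi$, with an extra factor $1/2$ for each hole. The probability of a given marked set $X$ is $2^{-|X|}\Xi'(X)/\Xi$. Therefore

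$$\frac{\Xi(P)}{\Xi}=\mathbf E\Big[1_{X\cap P=\emptyset}\frac{\Xi'(X\cup P)}{\Xi'(X)}\Big].$$

By Cauchy–Schwarz,

$$\sum_P\frac{2\lambda(P)\Xi(P)^2/\Xi^2}{\Pr[X\cap P=\emptyset]}\le\mathbf E\sum_{P:\,P\cap X=\emptyset}2\lambda(P)\frac{\Xi'(X\cup P)^2}{\Xi'(X)^2}.$$

The inner sum is four times the expected number of path components for two samples of the $\Xi'$-model on $G-X$. So it is at most $4n$. Finally, by Lemma 2(2),

$$\ln\Pr[X\cap P=\emptyset]=F(\theta-(\ln2)1_P)-F(\theta)\le-h(P)\int_0^{\ln2}e^{-2s}ds=-\tfrac38h(P).\qquad\square$$

By symmetry it suffices to prove Theorem 6 for a column $y$. Draw $M$ from $\mu$ conditioned on $y\in S$, and draw $M'\sim\mu$ independently. Let $P$ be the path of $M\oplus M'$ that starts at $y$, which is trivial if $y$ is a hole of $M'$. Exchanging the matchings along $P$ is a weight-preserving bijection that moves the hole $y$ to the second matching. Hence $M\oplus P$ has law $\mu$.

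Call $P$ *short* if $h(P)+1\le b_0L$. Since $h_y\ge e^{-O(L)}$, Lemma 9 shows that $P$ is short except with negligible probability, for a large constant $b_0$.

Write $P=y_0x_1y_1x_2\cdots$ with $y_0=y$. The row moves $(x_1,y_0),(x_2,y_1),\dots$ lead from $M$ to $M\oplus P$. Suppose this route makes the move $(x,v)$ from the state $N$. Removing $N$ and the edge $xv$ from the multiset union of $M$ and $M'$ leaves a matching $N'$ with holes at $x$ and $y$. The pair $M,M'$ can be recovered from $N,N'$, because the part of $P$ already traversed is the component of $y$ in $N\oplus N'$. So this move is made with probability at most

$$\mu(N)\lambda_{xv}\,\eta_x,\qquad\text{where }\ \eta_x=\frac{\Xi(\{x,y\})}{\Xi(\{y\})}=h_x+\frac{c_{xy}}{h_y}.$$

On a short path, $\sum_i\eta_{x_i}\le h(P)+1\le b_0L$. Cauchy–Schwarz with weights $\eta_{x_i}$ now gives

$$\mathbf E\big[1_{\rm short}\,(f(M)-f(M\oplus P))^2\big]\le2b_0L\,\mathcal E(f).$$

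Let $Y(M)=1_{y\in S}\Pr[\text{short}\mid M]/h_y$. It follows that $\mathbf E_\mu[Yf^2]\le2\|f\|^2+4b_0L\,\mathcal E(f)$ for every $f$. So the generator of $MC$ plus multiplication by $Y/(4b_0L)$ has largest eigenvalue at most 1. By the Feynman–Kac formula,

$$\mathbf E\exp\Big(\frac1{4b_0L}\int_0^1Y(M_t)\,dt\Big)\le e .$$

Thus $\int_0^1Y(M_t)\,dt=O(L^2)$ except with negligible probability. The function $1_{y\in S}/h_y-Y$ is non-negative and has negligible mean, so Markov's inequality completes the proof. □

## 5 Key Technical Lemmas

The first lemma says that a nearly ideal field lies within distance about $F(\theta)$ of $\theta$. The algorithm never computes this field.

**Lemma 10.** *Suppose that $F(\theta)\le K$ and that the activities at $\theta$ are at most $e^{5L}$. Then there is a field $\theta^*$ with $\|\theta^*-\theta\|_\infty\le K+4L$, with $F(\theta^*)\le e^{-6L}$, and with activities at most $e^{13L}$.*

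*Proof.* For a row $u$ and a column $v$, let $p(u,v)=\mu(S=\{u,v\})/\mu(S=\emptyset)\le e^K$. For all rows $u,x$ and columns $y,v$,

$$\lambda_{xy}\,p(u,y)\,p(x,v)\le2p(u,v).\tag{10}$$

If $u\ne x$ and $y\ne v$, this is one term of [2, Lemma 10(2)]. Otherwise it follows from $\lambda_{xy}p(x,y)\le1$.

For rows $x$ and columns $y$ define

$$\alpha_x=\max\{1,\max_vp(x,v)\}\in[1,e^K],\qquad\alpha_y=\max\{e^{-K},\max_up(u,y)/\alpha_u\}\in[e^{-K},1].$$

Then $p(x,y)\le\alpha_x\alpha_y$. Also $\lambda_{xy}\alpha_x\alpha_y\le e^{5L}$. This is clear if $\alpha_x=1$ or $\alpha_y=e^{-K}$, and in the remaining case (10) bounds the product by 2.

Set $\theta^*_v=\theta_v-\ln\alpha_v-4L$. The bounds on the distance and on the activities follow, and the new ratios satisfy $p^*(x,y)\le e^{-8L}$.

The weighted matching polynomial has only real roots [13]. Hence $e^{F(\theta^*)}=\prod_i(1+t_i)$ for some $t_i\ge0$ with $\sum_it_i=\sum_{x,y}p^*(x,y)\le e^{-6L}$. □

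The second lemma controls the sampling noise. For a graph $\Gamma$ and a positive definite matrix $H$, let

$$\sigma(\Gamma,H)=\sup_{f\ne0}\frac{|f|_\Gamma^2}{f^{\mathsf T}Hf}.$$

This measures how much of $\Gamma$ is not yet represented in $H$. In the lemma a single term can be of order $\delta n$, and yet the whole sum is only polylogarithmically larger.

**Lemma 11.** *Let $\Gamma_0,\dots,\Gamma_{T-1}$ be any graphs on $V$ with degrees at most $\delta$, and let $H_t=\delta I+\sum_{s<t}\Gamma_s$. Then*

$$\sum_{t<T}\sigma(\Gamma_t,H_t)=O\big(\delta n\ln(2n)\ln^2(2T)\big).$$

*Proof.* By scaling and changing signs, assume that $\delta=1$ and that the $\Gamma_t$ are ordinary Laplacians. Let $N=2n$. For $0<\eta\le1/2$, consider the doubly stochastic matrices

$$P_t=(I-\eta\Gamma_{t-1})\cdots(I-\eta\Gamma_0).$$

Call an edge $uv$ of $\Gamma_t$ *$\eta$-close* if the rows $p_u,p_v$ of $P_t$ are within variation distance $1/2$, and *$\eta$-far* otherwise.

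*Far edges have small total weight.* Row $u$ of $P_{t+1}$ is a mixture of the distributions $(p_u+p_v)/2$, with weights $2\eta\gamma_{uv}$, and of $p_u$. Let $\mathrm{Ent}$ denote Shannon entropy. By concavity, the total entropy of the rows increases in step $t$ by at least

$$4\eta\sum_{uv}\gamma_{uv}\Big(\mathrm{Ent}\,\frac{p_u+p_v}2-\frac{\mathrm{Ent}\,p_u+\mathrm{Ent}\,p_v}2\Big).$$

Each bracket is non-negative, and by Pinsker's inequality it is at least $1/8$ for a far edge. The total entropy never exceeds $N\ln N$. So the $\eta$-far edges of all the graphs together have weight at most $2N\ln N/\eta$.

*Close edges have small energy.* Let $D_u=\sum_zp_u(z)(f_u-f_z)^2$. For a close edge, $\sum_z\min\{p_u(z),p_v(z)\}\ge1/2$, and hence $(f_u-f_v)^2\le4(D_u+D_v)$. Since degrees are at most 1,

$$\sum_{uv\text{ close in }\Gamma_t}\gamma_{uv}(f_u-f_v)^2\le4\sum_uD_u=8a,\qquad\text{where }a=f^{\mathsf T}(I-P_t)f .$$

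We bound $a$ by the argument used for products of projections in [11]. Let $f_s=P_sf$. Since $0\preceq\eta\Gamma_s\preceq I$,

$$\eta\sum_{s<t}\Gamma_s[f_s]\le\|f\|^2-\|f_t\|^2\le2a .$$

Also $a=\eta\sum_{s<t}f^{\mathsf T}\Gamma_sf_s$. Cauchy–Schwarz gives $a\le2\eta\sum_{s<t}\Gamma_s[f]$. So the $\eta$-close edges of $\Gamma_t$ have energy at most $16\eta\,f^{\mathsf T}H_tf$.

*Combining the scales.* Let $m=\lceil\log_22T\rceil$. Put an edge in class $j$ if $j\in\{1,\dots,m\}$ is the largest index for which it is $2^{-j}$-close, and in class 0 if there is no such index. Let $W_{t,j}$ be the weight of class $j$ in $\Gamma_t$.

For $j<m$, the edges of class $j$ are $2^{-j-1}$-far. The total weight of all edges is at most $NT/2$. In both cases we get $\sum_tW_{t,j}=O(2^jN\ln N)$.

Class $j$ of $\Gamma_t$ has energy at most $16\cdot2^{-j}f^{\mathsf T}H_tf$; for $j=0$ this follows from $\Gamma_t\preceq2I$. By Cauchy–Schwarz within and between classes,

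$$\sigma(\Gamma_t,H_t)\le16(m+1)\sum_j2^{-j}W_{t,j}.$$

Summing over $t$ proves the lemma. □

## 6 Phases of the Cooling Algorithm: Proof of Theorem 7

We start with some invariants. Since $L_0$ is large, $\delta\ge1/(2c_0nL^4)\ge e^{-2L}$ throughout. Within a phase, induction on the rounds gives $\|\theta-\theta_0\|_\infty\le R$, $\|\psi\|_\infty\le3r$ and $\|\zeta\|_\infty\le\rho$.

As long as the surveys satisfy (7), we also have

$$h_v\ge\delta/4\qquad\text{for all }v.\tag{11}$$

This holds initially, and halving $\delta$ preserves it. In a round, Lemma 2(2) shows that $h_v$ does not decrease if $v\in V^-$, and that otherwise it ends at or above $e^{-2\rho}\delta/2.2$.

By (11) and Lemma 2(4), the loads are at most $16/\delta^2\le e^{5L}$. Hence $s_e\ge9L\ge200$. By (1) and the bound on the number of rounds, also $s_e\le e^{O(L)}$.

Every field with activities at most $e^{13L}$ satisfies

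$$F/2\le\Psi\le F+15kL.\tag{12}$$

For the lower bound, the empty matching gives $\sum_v\theta_v\le\ln Z\le F+nL$. For the upper bound, sum $\theta_x+\theta_y\ge-14L$ over the perfect matching in (1).

### 6.1 One Round

Call a phase *good* if $F(\theta_0)\le K$. Fix a good phase, and let $\theta^*$ be given by Lemma 10 for $\theta_0$. Then $\Psi(\theta^*)=O(kL)$. Put

$$w^*=\tau(\theta^*-\theta_0),\qquad\psi^*=\tau(\theta^*-\theta).$$

We have $\|w^*\|_\infty\le r$, $\|\psi^*\|_\infty\le2r$ and $\psi-\psi^*=\mathrm{clip}_{2r}(w)-w^*$. In addition to $\Psi$ we use the potentials

$$B(\theta)=-\frac\delta n\sum_{e\in E}\ln s_e,\qquad D=\tfrac12(z-w^*)^{\mathsf T}H(z-w^*).$$

Note that $|B|=O(kL)$. The analysis uses only the following properties of sparsification:

- $H\succeq\kappa\delta I$;
- $H$ is within a factor 2 of the unsparsified sum;
- the conditional expectation of the new $H$ is $H+\Gamma/4$.

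We first treat the linear solves as exact, and the estimates as exactly unbiased while satisfying (7). Section 6.3 accounts for the resulting errors. A superscript $+$ on a potential, or on $z$, denotes its value after the round.

**Lemma 12.** *Conditioned on the state before a round of a good phase,*

$$\mathbf E\big[\Psi^++B^++D^++\tfrac14|\zeta|_\Omega+\delta\|o\|^2\big]\le(1-\tau)\Psi+B+D+36\,\mathbf E\,\sigma(\Gamma,H)+O(\tau kL).$$

*Proof.* Condition also on $V^+$ and $V^-$. Let $m=\sum_{v\in V^+}h_v$, $\sigma=\sigma(\Gamma,H)$ and $\|u\|_*^2=u^{\mathsf T}H^{-1}u$. By (7), vertices outside $V^+$ have degree at most $2.5\delta$ in $\hat C$. It follows that $\Gamma$ has degrees at most $3\delta$, and that $\|q\|_\infty\le2\delta$.

*Step 1: the Newton update.* Let $\bar w=\mathrm{clip}_{2r}(w)$. We have $|w_v-\bar w_v|\le\min\{|o_v|,o_v^2/r\}$ and $\langle o,w-w^*\rangle\ge\|o\|^2$. By convexity,

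$$\mathcal C(\psi)-\mathcal C(\psi^*)\le\langle q,\bar w-w^*\rangle\le\langle\xi,w-w^*\rangle-(\beta-2/r)\,\delta\|o\|^2 .$$

Expanding squares gives

$$\langle\xi,w-w^*\rangle=D-\tfrac12(z^+-w^*)^{\mathsf T}H(z^+-w^*)+\tfrac12\|\xi-\xi'\|_*^2-\tfrac12\|\xi'\|_*^2 .$$

On average over the sparsification, updating $H$ adds $\frac18\Gamma[z^+-w^*]$ to the potential $D$. Now

$$z^+-w^*=\psi-\psi^*+(w-\bar w)-H^{-1}(\xi-\xi'),$$

and $\Gamma\preceq6\delta I\preceq(6/\kappa)H$. So

$$\tfrac18\Gamma[z^+-w^*]\le\tfrac12\Gamma[\psi]+\tfrac12\Gamma[\psi^*]+3\delta\|o\|^2+\tfrac12\|\xi-\xi'\|_*^2 .$$

Combining these bounds,

$$\mathbf E\big[D^+-D+\mathcal C(\psi)-\tfrac12\Gamma[\psi]\big]\le\mathbf E\big[\mathcal C(\psi^*)+\tfrac12\Gamma[\psi^*]+\|\xi-\xi'\|_*^2-(1/r-3)\delta\|o\|^2\big].\tag{13}$$

*Step 2: the noise.* The vector $\xi-\xi'$ is a sum of three terms.

The first term is $\Pi(\hat h-\hat h'')$, which has the same law as $\Pi(\hat h-\hat h')$. Let $d_v$ be the $\hat C$-weight between $v\notin V^+$ and the set $V^+$. Averaging (4) over time gives

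$$\langle\Pi(\hat h-\hat h'),f\rangle\le2|\Pi f|_{\hat C}\le2|f|_\Gamma+2\sum_vd_v|f_v| .$$

Since $\sum_vd_v^2\le2.5\delta\cdot1.1m$, we get $\|\Pi(\hat h-\hat h')\|_*^2\le8\sigma+24m/\kappa$.

The second term is the subgradient of the graph terms of $\mathcal C$. Its inner product with any $f$ is at most $2|f|_\Gamma$, so its squared norm is at most $4\sigma$. The third term is $\beta\delta o$. Since $\kappa=3\beta^2$,

$$\mathbf E\|\xi-\xi'\|_*^2\le36\,\mathbf E\sigma+72m/\kappa+\delta\,\mathbf E\|o\|^2.\tag{14}$$

*Step 3: the proposed step.* The estimates $\hat h,\hat C,\hat\Omega$ are independent of $\psi$. Restoring the coordinates and edges at $V^+$ changes $\langle h-\delta\mathbf 1,\psi\rangle+C[\psi]$ by at most $4rm$.

The step $\psi$ changes $s_e$ by $\Delta_e\psi$, and $|\Delta_e\psi|\le6r$. We apply (2) to $\Psi$, and the inequality $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$ to $B$. This gives

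$$\mathbf E\big[\mathcal C(\psi)-\tfrac12\Gamma[\psi]\,\big|\,\psi\big]\ge(\Psi+B)(\theta+\psi)-(\Psi+B)(\theta)+\tfrac14|\psi|_\Omega-4rm.\tag{15}$$

*Step 4: the step toward $\theta^*$.* Apply the lower bound in (2) to $12\psi^*$, and use convexity together with $12\tau\le1$. We obtain

$$\langle h-\delta\mathbf 1,\psi^*\rangle+3C[\psi^*]\le\tau\big(\Psi(\theta^*)-\Psi(\theta)\big).$$

The slacks at $\theta^*$ are positive, so $x=\Delta_e\psi^*$ satisfies $x\ge-\tau s_e$. Hence $\frac12|x|+\frac12x^2-x\le|x|-x\le2\tau s_e$. Summing with the weights of $\Omega$ gives at most $2\tau k$. Therefore

$$\mathbf E\big[\mathcal C(\psi^*)+\tfrac12\Gamma[\psi^*]\big]\le-\tau\Psi(\theta)+O(\tau kL)+2rm.\tag{16}$$

*Step 5: the override.* Consider the function $(\Psi+B)(\theta+\chi)+\frac14|\chi|_\Omega$ on the cube $\|\chi\|_\infty\le\rho$. By (7) and Lemma 2(2), the partial derivative of $\Psi$ on this cube is at least $0.4h_v(\theta)$ for $v\in V^+$, and at most $-0.4\delta$ for $v\in V^-$. The other two terms together are $\delta/100$-Lipschitz in each coordinate.

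In passing from $\psi$ to $\zeta$, each coordinate in $V^+\cup V^-$ moves by at least $0.9\rho$ in the descending direction. So the function decreases by at least $\rho m/4$. This covers the terms $6rm+72m/\kappa$ in (14)–(16), and the lemma follows from (13). □

### 6.2 From Rounds to Phases

Imagine a good phase continued for all $T$ rounds. Let $a_t\ge0$ be the expected value of $\Psi$ after $t$ rounds. Initially $D=O(k)$. Lemma 11, applied with degree bound $3\delta$, gives $\sum_t\sigma(\Gamma_t,H_t)=O(kL^3)$. Since $\tau T\le1$, summing Lemma 12 shows that for every $j\le T$,

$$a_j+\tau\sum_{t<j}a_t+\frac14\sum_{t<j}\mathbf E|\zeta_t|_{\Omega_t}\le\bar a,\qquad\text{where }\bar a=a_0+O(kL^3).\tag{17}$$

The partial sums $A_j=\sum_{t<j}a_t$ thus satisfy $A_{j+1}\le(1-\tau)A_j+\bar a$. Since $\tau T\ge r/(2\rho)$,

$$\frac{A_T}T\le\frac{\bar a}T\sum_{j<T}(1-\tau)^j\le(1-c)\,\bar a$$

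for an absolute constant $c>0$. The left side is the expected value of $\Psi$ at the end of the actual phase.

Choose $J$ with $(1-c)^J\le1/8$. At the start of a phase, let $x$ be the expectation of $\Psi$ times the indicator that all earlier phases were good. By (12), halving $\delta$ replaces $\Psi$ by at most $2\Psi+O(kL)$. So $J$ phases followed by a halving take $x$ to at most $x/4+O(kL^3)$, while $k$ is halved.

Initially $F=O(nL)$, by (1). Hence $x=O(kL^3)$ at the start of every phase and at termination, with a constant that does not depend on $c_0$.

There are $O(L)$ such moments. By Markov's inequality, each is the first one with $F>K$ with probability $O(1/(c_0L))$. For large $c_0$ we conclude that, with probability at least $0.99$, all phases are good and the output satisfies $F\le K\le1$.

### 6.3 Implementation and Running Time

It remains to implement a good phase in expected time $\tilde O(n^2)$.

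*Surveys.* By (12) and (17), $\mathbf EF=O(K)$ in every round. By (6) and Lemma 2(3), the surveys of a phase cost $\tilde O(T(n+K/\delta^2))$. This is $\tilde O(n^2)$, because $T=O(K+L)$, $K=\tilde O(\delta n)$ and $1/\delta=\tilde O(n)$.

*Linear algebra.* Given a weighted graph, the algorithm of [22] samples and reweights $\tilde O(n)$ of its edges in nearly linear time. The resulting Laplacian is unbiased, and except with negligible probability it is within a factor $1\pm L^{-2}$ of the original.

We drop edges of negligible weight, sparsify each $\Gamma_t$, and store the results as in a binary counter. Whenever two stored graphs represent the same number of rounds, we add them and sparsify the sum. Each $\Gamma_t$ passes through $O(L)$ sparsifications, so $H$ has the properties listed in Section 6.1.

The matrix $H$ is symmetric and diagonally dominant, with $\tilde O(n)$ non-zero entries. The solver of [23] therefore applies $H^{-1}$ with negligible relative error in time $\tilde O(n)$.

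*Errors.* We may condition each survey, sparsification and solve on its success, since this changes the law of the execution negligibly. Every term in the proof of Lemma 12 is bounded by $e^{O(L)}(1+\|o\|^2)$. So the biases caused by conditioning, the dropped edges and the solver errors add up to a negligible multiple of $1+\mathbf E\|o\|^2$. They are absorbed by the term $O(\tau kL)$ and by the term $\delta\|o\|^2$ in Lemma 12, which we have not otherwise used.

*Tables.* We rebuild the tables at the start of a phase, but cannot afford to do so in every round. Instead each edge stores an earlier value $\tilde s_e$ of its slack, and we maintain

$$|\tilde s_e-s_e|\le\tilde s_e/(30L).\tag{18}$$

We take $\bar\lambda_e=\exp(14L-\tilde s_e+1)$ if $\tilde s_e\le30L$, and $\bar\lambda_e=1/n$ otherwise. Then (18) implies (5).

Class $j$ consists of the edges with $2^j\le\tilde s_e<2^{j+1}$, and there are $O(L)$ classes. Let $\eta_j=2^j/(30bL^2)$, where $b$ is a large constant. After each step $\zeta$, draw $u$ uniformly from $[0,1)$. For class $j$, give row $x$ the label $\lfloor u+\zeta_x/\eta_j\rfloor$ and column $y$ the label $\lfloor u-\zeta_y/\eta_j\rfloor$. We *refresh* each edge of the class whose ends have different labels, by setting $\tilde s_e=s_e$.

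An edge is refreshed with probability $\min\{1,|\Delta_e\zeta|/\eta_j\}$. Starting from any round, the indicator that it has not been refreshed, multiplied by $\exp(\sum_t|\Delta_e\zeta_t|/\eta_j)$, is a supermartingale. So its slack moves by more than $bL\eta_j$ without a refresh with probability at most $e^{-bL}$. Thus (18) fails with negligible probability.

By (17), the expected number of refreshes in the phase, up to any such failure, is at most

$$O(L^2)\sum_t\mathbf E\sum_e\frac{|\Delta_e\zeta_t|}{s_e}=O(L^2)\,\frac n\delta\sum_t\mathbf E|\zeta_t|_{\Omega_t}=O(L^2nK/\delta)=\tilde O(n^2).$$

To find the edges to refresh, we maintain a spanning forest of each class with the deterministic structure of [14]. It supports insertions and deletions in amortized time $O(\log^2n)$, and adds at most one replacement edge to the forest after a deletion.

We scan the forest and delete every edge whose ends have different labels, treating replacement edges in the same way. When this ends, labels are constant on each component, so all the required edges have been found. We then reinsert them in their new classes. The cost is $\tilde O(n)$ per round and $\tilde O(1)$ per refresh. This completes the proof of Theorem 7. □

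## 7 Reduction from Counting to Sampling

Assume that the algorithm of Theorem 4 has succeeded.

### 7.1 The Expectations to Be Estimated

By Lemma 2(1),

$$\ln\mathrm{per}(A)=\ln Z(\vartheta_\ell)-\sum_{j<\ell}\int_0^\rho\mathbf E_{\vartheta_j+s1_{U_j}}|S\cap U_j|\;ds+\ln\mu_{\vartheta_0}(S=\emptyset).\tag{19}$$

The first term is the sum of the coordinates of $\vartheta_\ell$, up to a negligible error. The probability in the last term is at least $1/e$.

By Lemma 3, each integrand is within a negligible error of a polynomial of degree $O(L)$ on $[0,\rho]$. Gaussian quadrature with $O(L)$ nodes is exact for such polynomials, and its weights are positive and sum to $\rho$.

It therefore suffices to estimate $O(L^2)$ expectations, each within an additive error $\epsilon'=\epsilon/(20\ell)$. Each is the mean of $X=|S\cap U_j|$, or of $X=1_{S=\emptyset}$, at a point of some segment. Write $k,\Lambda$ for the parameters of that segment.

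For any $U\subseteq V$ and $|t|\le1/10$, inequality (2) bounds the centered log-moment generating function of $|S\cap U|$ by $t^2C[1_U]=O(t^2k)$. Take $t=\pm\sqrt{L/k}/10$, which is allowed because $k\ge L$. Except with negligible probability,

$$|X-\mathbf EX|=O(\sqrt{kL})\qquad\text{and}\qquad|S|=O(k).\tag{20}$$

### 7.2 The Classical Algorithm

We traverse the schedule from $\vartheta_\ell$ to $\vartheta_0$, stopping at the nodes and rebuilding the tables at each stop. By (20) and Hoeffding's inequality, $\tilde O(k\epsilon^{-2})$ independent samples suffice for one expectation. By Theorem 5 and (6), a sample costs $\tilde O(n+k\Lambda)$. By (3), the total is $\tilde O(n^2\epsilon^{-2})$. The overall success probability exceeds $3/4$, which proves part 2 of Theorem 1.

### 7.3 The Quantum Algorithm

We store a matching as an array of partners, together with a fixed binary tree over $V$ that counts the holes below each node. This representation is determined by the matching. It supports moves, and the ranking and selection of holes, reversibly in time $\tilde O(1)$. Let

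$$|\mu\rangle=\sum_M\sqrt{\mu(M)}\,|M\rangle .$$

For every $j$ we precompute trees of partial sums of the activities at $\vartheta_j$. This takes classical time $\tilde O(n^2)$. All rotations below are performed with negligible error.

**Lemma 13.** *Let $\theta$ lie on a segment with parameters $k,\Lambda$. The unitary that multiplies $|\mu_\theta\rangle$ by a given phase, and fixes its orthogonal complement, can be implemented with negligible error in time $\tilde O(\sqrt{n+k\Lambda})$.*

*Proof.* Using (20), choose $k'=O(k)$ so that the set $\mathcal A$ of matchings with at most $k'$ holes carries all but a negligible part of $\mu$. The row chain leaves any state of $\mathcal A$ at rate at most $Q=n+k'\Lambda$. Let $P$ be the principal submatrix, indexed by $\mathcal A$, of the symmetric matrix

$$\mathrm{diag}(\mu)^{1/2}\,(I+\mathcal L/Q)\,\mathrm{diag}(\mu)^{-1/2}.$$

By Theorem 5 and eigenvalue interlacing, the largest eigenvalue of $P$ is at most 1 and the second is at most $1-1/Q$. The restriction of $\sqrt\mu$ to $\mathcal A$ has Rayleigh quotient $1-\mathcal E(1_{\mathcal A})/(Q\mu(\mathcal A))$, and $\mathcal E(1_{\mathcal A})\le e^{O(L)}(1-\mu(\mathcal A))$. So the top eigenvalue is negligibly far from 1, and its eigenvector is negligibly far from $|\mu\rangle$.

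For $M\in\mathcal A$, draw a *coin* as follows.

- With probability $1/Q$ for each row $x$, propose that $x$ become a hole.
- With probability $\Lambda/Q$ for each $i\le k'$, select the $i$-th column hole $y$, if it exists. Then propose the move $(x,y)$ with probability $\lambda_{xy}/\Lambda$ for each $x$.

In the second case we draw $x$ from the tree for $\vartheta_j$, and accept it with the ratio of the current activity to the stored one, which is at most 1. Outcomes that give no legal move are *idle* coins.

The superposition of coins, with the square roots of their probabilities as amplitudes, is prepared by $\tilde O(1)$ controlled rotations. The index $i$ is erased by computing the rank of $y$. This defines an isometry $Y$ that attaches the coin register to $|M\rangle$, for $M\in\mathcal A$.

Let $N$ be the involution that performs a legal move and replaces its coin by the coin of the reverse move, and that fixes all other basis states. Then $Y^*NY=P$. One step of the walk $N(2YY^*-I)$ takes time $\tilde O(1)$.

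We use the spectral lemma for such walks [24, 18]: if $Pv=(\cos\phi)v$ with $\phi\in[0,\pi]$, then $Yv$ is a combination of eigenvectors of the walk with eigenvalues $e^{\pm i\phi}$. Here $\phi$ is negligible for the top eigenvector, and $\phi\ge\sqrt{2/Q}$ for all others. Phase estimation distinguishes these cases with negligible error in $O(L\sqrt Q)$ steps. We apply the given phase in the first case, and then undo the estimation and the isometry. On matchings outside $\mathcal A$ we do nothing. □

**Lemma 14.** *For any $\theta$ on the schedule, the state $|\mu_\theta\rangle$ can be prepared with negligible error in time $\tilde O(n)$.*

*Proof.* The state at $\vartheta_\ell$ is negligibly far from the empty matching. Starting there, we follow the schedule to $\theta$, cutting segment $j$ into $\lceil\sqrt{k_j}\rceil$ equal steps. For a step from $\theta'+\psi$ to $\theta'-\psi$, inequality (2) gives

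$$\langle\mu_{\theta'+\psi}|\mu_{\theta'-\psi}\rangle=\exp\Big(F(\theta')-\frac{F(\theta'+\psi)+F(\theta'-\psi)}2\Big)\ge e^{-C_{\theta'}[\psi]}=\Omega(1).$$

If two states have constant overlap, then fixed-point amplitude amplification turns one into the other, with negligible error, using $O(L)$ selective phase shifts of the two states [25]. By Lemma 13 and (3), segment $j$ costs $\tilde O(\sqrt{k_j}\sqrt{n+k_j\Lambda_j})=\tilde O(n)$. □

We can now estimate each expectation from Section 7.1. First we prepare $|\mu\rangle$ and measure $X$. By (20), this gives an interval of length $O(\sqrt{kL})$ that contains $X$ except with negligible probability. We truncate $X$ to this interval, which changes its mean negligibly, and map the interval linearly onto $[0,1]$.

Amplitude estimation [5] estimates the mean of a $[0,1]$-valued function within $O(1/t)$, with probability at least $8/\pi^2$. It uses one copy of $|\mu\rangle$, together with $O(t)$ reflections about $|\mu\rangle$ and evaluations of the function. After preparing the copy we compute $|S\cap U_j|$ once, in time $\tilde O(n)$, and let the walk update it. An evaluation then takes time $\tilde O(1)$.

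We take $t=O(\sqrt{kL}/\epsilon')$ and use the median of $O(L)$ repetitions. By Lemmas 13 and 14 and by (3), the cost is

$$\tilde O\big(n+\epsilon^{-1}\sqrt{k(n+k\Lambda)}\big)=\tilde O(n\epsilon^{-1}).$$

There are $O(L^2)$ expectations, so substituting the estimates in (19) proves part 1 of Theorem 1. □

## 8 Non-negative Matrices

We reduce the general case to (1). Give each positive entry the integer cost $c_{xy}=-\lceil\ln(a_{xy}/a_{\max})\rceil\in[0,W]$. By [4, Theorem 1.1 and its consequences], a minimum-cost perfect matching can be found in time $\tilde O(n^2\log^2W)$, and so can shortest paths with negative lengths.

Shortest paths in the residual graph of the matching give optimal dual variables $p_v$. These satisfy $p_x+p_y\le c_{xy}$, with equality on the matching. Hence the entries

$$a'_{xy}=e^{p_x+p_y}\,a_{xy}/a_{\max}$$

are at most 1, and are at least $1/e$ on the matching. The two permanents differ by a known factor.

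Finally we replace the entries below $e^{-3nL}$ by zero. This lowers the permanent by at most $n!\,e^{-3nL}\le e^{-2nL}$, while the permanent is at least $e^{-n}$. The relative change is at most $\epsilon/10$. The resulting matrix satisfies (1), and we apply the algorithms above with accuracy $\epsilon/2$.

Because of this rescaling, our bounds for general matrices are not strongly polynomial, whereas the cubic bound of [7] is.

## 9 Discussion

A classical algorithm must read $\Omega(n^2)$ entries. To see this, take a matrix of ones with a zero block of size $\lceil(n+1)/2\rceil\times\lfloor(n+1)/2\rfloor$. Its permanent is zero, and it becomes positive when any single entry of the block is changed to 1. So for fixed $\epsilon$, part 2 of Theorem 1 is optimal up to logarithmic factors.

The terms $(n/\epsilon)^2$ and $n/\epsilon$ meet a different barrier. Suppose that some algorithm ran in time $\tilde O(n^a+n^c\epsilon^{-p})$ with $c<p$. Apply it, with accuracy $t\epsilon/2$, to the block diagonal matrix made of $t$ copies of $A$, and take the $t$-th root. If $t$ is a small power of $1/\epsilon$, the resulting time is $\mathrm{poly}(n)\,\epsilon^{-p'}$ for some $p'<p$. A smaller power of $n$ in either term would thus beat the rate $\epsilon^{-2}$ of Monte Carlo estimation, or the rate $\epsilon^{-1}$ of amplitude estimation. We do not know whether this is possible for the permanent.

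Once the schedule is known, Lemma 14 also produces random perfect matchings in expected quantum time $\tilde O(n)$ each, since a measurement of $|\mu_{\vartheta_0}\rangle$ is perfect with probability at least $1/e$. The quantum algorithm spends quadratic time only in its classical preprocessing. It is open whether that part can be done in subquadratic quantum time.
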